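\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Properly learning decision trees with queries:\\ a linear reduction from SAT and a matching algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koch, Strassle, and Tan (FOCS 2023) showed that proper PAC learning of decision trees is NP-hard even with queries. Their reduction turns a formula of size $m$ into a target on $\tilde O(m^2)$ variables, and they asked whether a linear or quasilinear number suffices. We show that it does. For inverse-polynomial error, our reduction uses $O(m)$ variables and trees of size $O(m^2)$. With $m\polylog m$ variables it also covers constant error and hypotheses that are any constant factor larger than the target. For targets of quasipolynomial size it covers error $\frac12-o(1)$.

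We then show that the quadratic tree size is inherent. Size-$s$ trees can be learned with queries, by size-$s$ trees and under any distribution, in time $2^{O(\sqrt s)}\poly(n,1/\eps)$. The previous bound was exponential in $s$. Unless 3SAT has randomized $2^{m^{1-\Omega(1)}}$-time algorithms, the exponent of the problem is therefore $\min\{n,\sqrt s\}$, in the sense that neither term can be replaced by a smaller power.
\end{abstract}

\section{Introduction}

A decision tree is useful as an explanation of a classifier only if it is small. The task of finding a small tree for a classifier that one can evaluate at will is modeled by proper PAC learning with queries.

\begin{quote}
\textsc{DT-Learn}$(n,s,s',\eps)$: The target $f:\zo^n\to\zo$ has a decision tree of size at most $s$. Using membership queries to $f$ and labeled examples from an unknown distribution $\D$, output with probability at least $2/3$ a tree of size at most $s'$ whose error under $\D$ is at most $\eps$.
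\end{quote}

Koch, Strassle, and Tan \cite{KST23} proved this NP-hard for $s'=s=O(n)$ and a small constant $\eps$. A formula of size $m$ becomes a target on $n=\tilde O(m^2)$ variables, so their theorem cannot give a time lower bound beyond $2^{O(\sqrt n)}$. Dynamic programming solves the problem in time $2^{O(n)}$. They left open whether the number of variables can be made linear or quasilinear in $m$ \cite[Section 3]{KST23}.

\paragraph{This work.} We answer this question, while also allowing the learner larger hypotheses and larger error.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}\label{thm:hard}
In each of the following settings, a time-$t$ algorithm for \textsc{DT-Learn}$(n,s,s',\eps)$ yields an algorithm for $m$-clause 3SAT with one-sided error and running time $\poly(m)\cdot t$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $n=O(m)$, $s\le n^2$, $s'=s$, and $\eps=1/n$.
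\item For any constant $C\ge1$: $n=m\polylog m$, $s\le n^2$, $s'=Cs$, and $\eps>0$ a constant depending on $C$.
\item For any constant $\gamma\in(0,1)$: $n=m\polylog m$, $s=2^{\polylog m}$, $s'=As$, and $\eps=\frac12-\frac1A$, where $A=2^{(\log s)^\gamma}$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The main theorem of \cite{KST23} follows from (b) with $C=1$ by adding dummy variables until $n\ge s$. One might hope for a reduction in which $s$, too, is nearly linear in $m$. Our second theorem shows that such a reduction would solve 3SAT in time $2^{\tilde O(\sqrt m)}$.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}\label{thm:alg}
\textsc{DT-Learn}$(n,s,s,\eps)$ can be solved in time $2^{O(\sqrt s)}\cdot\poly(n,1/\eps)$.
\end{theorem}
\end{tcolorbox}

Both theorems are unconditional. To derive running-time lower bounds we do not assume the Exponential Time Hypothesis. A weaker assumption, of the kind discussed in \cite{MIT26}, is enough.

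\begin{corollary}\label{cor:tight}
\textsc{DT-Learn}$(n,s,s,\eps)$ can be solved in time $2^{O(\min\{n,\sqrt s\})}\poly(n,1/\eps)$. Suppose that for every $\delta>0$, 3SAT has no randomized $2^{O(m^{1-\delta})}$-time algorithm. Then for every $\delta>0$:
\begin{itemize}
\item[$\circ$] no learner with the guarantee of (a), (b), or (c) runs in time $2^{O(n^{1-\delta})}\poly(s)$;
\item[$\circ$] no learner with the guarantee of (a) or (b) runs in time $2^{O(s^{1/2-\delta})}\poly(n)$.
\end{itemize}
\end{corollary}

The upper bound combines Theorem~\ref{thm:alg} with dynamic programming. The lower bounds follow by substituting the parameters of Theorem~\ref{thm:hard}.

\subsection{Background and Context}

\paragraph{Lower bounds against query learners.} The closest earlier works are \cite{KST23} and its sequel \cite{KST24a}. The sequel takes the XOR of $R$ copies of the target. This rules out hypotheses that are $2^{\Theta(R)}$ times too large, but raises the target size to $m^{O(R)}$ and lowers the error to $2^{-O(R)}$. Table~\ref{tab} compares the reductions.

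\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Variables $n$ & Size $s$ & Ratio $s'/s$ & Error $\eps$\\\hline
\cite{KST23} & $\tilde O(m^2)$ & $\tilde O(m^2)$ & $1+\Omega(1)$ & constant\\
\cite{KST24a} & $\tilde O(m^2)$ & $m^{O_C(1)}$ & any constant $C$ & constant\\
\cite{KST24a} & $\tilde O(m^2)$ & $2^{\polylog m}$ & $2^{(\log s)^\gamma}$ & $o(1)$\\\hline
Theorem~\ref{thm:hard}(a) & $O(m)$ & $O(m^2)$ & $1$ & $1/n$\\
Theorem~\ref{thm:hard}(b) & $\tilde O(m)$ & $\tilde O(m^2)$ & any constant $C$ & constant\\
Theorem~\ref{thm:hard}(c) & $\tilde O(m)$ & $2^{\polylog m}$ & $2^{(\log s)^\gamma}$ & $\frac12-o(1)$\\\hline
\end{tabular}
\caption{Reductions from $m$-clause 3SAT to learning with queries.}
\label{tab}
\end{table}

\paragraph{Algorithms.} For $s'=s$, dynamic programming takes time $2^{O(n)}\poly(1/\eps)$; see \cite{GLR99}. Bshouty and Haddad-Zaknoon \cite{BH21} first locate relevant variables with queries and obtain $2^{O(s)}\poly(n,1/\eps)$. Much faster algorithms exist if the hypothesis may have quasipolynomial size \cite{EH89}, if the distribution is uniform \cite{BLQT22}, or if the hypothesis may be a multiplicity automaton \cite{BBBKV00}. We use the last of these as a subroutine.

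\subsection{Other related work}

For learners that see only random examples, hardness goes back to \cite{PV88,HJLT96}. In that model, weak proper learning is hard under parameterized assumptions \cite{KST24b}, and improper learning is hard under lattice assumptions \cite{Var26}. These results do not apply to query learners.

Our algorithm counts the states of a dynamic program using the generating function for integer partitions. Fomin and Pilipczuk \cite{FP13} used partition numbers for a similar purpose in layout problems on semi-complete digraphs. Our use of queries to refute a hypothesis that has no small tree is in the spirit of the certificates of Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins \cite{HPRW96}.

\subsection{Technical remarks about Theorem~\ref{thm:hard}}

\paragraph{The role of PCPs.} Part (a) uses no PCP. Parts (b) and (c) use the quasilinear PCP of Bafna, Minzer, Vyas, and Yun \cite{BMVY25}, which is the only source of logarithmic factors in (b).

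\paragraph{NP-hardness.} Parts (a) and (b) are NP-hardness results. In (c) the target has quasipolynomial size, so a $\poly(n,s)$-time weak learner would put NP in randomized quasipolynomial time.

\section{Technical Overview}

\subsection{Why the earlier reduction needs quadratically many variables}

The reduction of \cite{KST23} starts from \textsc{VertexCover} on an $N$-vertex graph of bounded degree. Its tree spends $\Theta(N^2)$ nodes checking that variables are zero. To make the size of the cover visible above this term, each vertex is given $\Theta(N)$ private copies, for a total of $\Theta(N^2)$ variables.

We keep three ideas from that paper. The target is defined without reference to an optimal cover, a long conjunction makes cover vertices expensive, and the hard distribution lives on edges and nearby points. We change the target so that \emph{one} conjunction serves all the vertices.

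\subsection{Overview of the proofs}

\paragraph{The reduction.} Our target accepts a nonempty set of vertices if it lies in the neighborhood of one of its members. There is one exception: an edge is rejected when $\ell$ shared variables all equal $1$. Once a tree has seen zeros on a vertex cover, it can ignore the shared variables. It therefore reads them once per cover vertex. The zero checks cost $\binom N2\pm O(N)$ in every accurate tree, so the optimal size is $\binom N2+\ell\tau\pm O(N)$, where $\tau$ is the cover number. With $\ell=O(N)$ this determines $\tau$ exactly.

\paragraph{Weak learning.} As in \cite{HJLT96,KST24a}, we take an XOR of independent copies. We track the $(1+p)$-th moment of the correlations of the leaves with the target, for a small $p$. This moment is submultiplicative, and by H\"older's inequality it controls size and advantage together.

\paragraph{The algorithm.} The hardness distillation method of \cite{KST23} bounds the size of a tree from below by the length of a path plus the numbers of relevant variables in the subfunctions branching off it. Call this sum the \emph{cost} of the path. We show that paths of cost at most $s$ lead to essentially only $2^{O(\sqrt s)}$ subfunctions. The reason is that, apart from interchangeable literals, only $O(u)$ steps of price at most $u$ are available at any moment. A sampler gives each literal a random budget of about $\sqrt s$ and takes every step it can afford. With a little guessing, it reaches each such subfunction with probability $2^{-O(\sqrt s)}$.

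The learner does not know the target, so it applies this to the hypotheses of an improper learner. Such a hypothesis may have no small tree. In that case the same sampler finds a point where the hypothesis is wrong, and the improper learner makes progress.

\section{Discussion and future work}

Under the assumption of Corollary~\ref{cor:tight}, the $2^{O(n)}$ dynamic program is nearly optimal for trees of size about $n^2$. For trees of size $O(n)$, the regime of \cite{KST23}, it is far from optimal, and the right exponent is $\sqrt n$.

Our proof does not give constant error with $O(m)$ variables, or part (c) with targets of polynomial size. It would also be interesting to know exactly how the exponent $\sqrt s$ decreases as $s'/s$ grows polynomially. We do not address the conjecture of \cite{KST23} on hypotheses of unrestricted size.

\section{Preliminaries}

\paragraph{Trees and restrictions.} The size of a tree is its number of internal nodes, which is one less than its number of leaves. We assume that no path queries a variable twice. $\DT(g)$ is the least size of a tree computing $g$. A restriction $\rho$ is a set of literals on distinct variables, and $g_\rho$ is $g$ with those literals made true, still viewed as a function on $\zo^n$. We write $\bar b$ for the negation of a literal $b$, $g_b$ for $g_{\{b\}}$, and $\var(\cdot)$ for the underlying variables. $\Rel(g)$ is the \emph{set} of variables on which $g$ depends, so $|\Rel(g)|\le\DT(g)$ and $\Rel(g_\rho)\subseteq\Rel(g)$. The point $z^{\oplus x}$ is $z$ with variable $x$ flipped. We write $\log$ for $\log_2$.

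\paragraph{Hypergraphs.} A hypergraph $H$ has vertex set $[N]$ and a set $E$ of $M$ edges, each of size at least two. Its cover number $\tau$ is the least size of a vertex set meeting every edge. Let $\Gamma(i)$ consist of $i$ and all vertices sharing an edge with $i$. We call $H$ \emph{$\Delta$-local} if $|\Gamma(i)|\le\Delta$ for all $i$. This implies $M\le2^\Delta N$.

\subsection{Hardness of Vertex Cover}

A label cover instance is a bipartite graph with alphabets $\Sigma_L,\Sigma_R$ and a map $\phi_e:\Sigma_L\to\Sigma_R$ on each edge. Labels $a,b$ on the endpoints of $e$ satisfy $e$ if $\phi_e(a)=b$. The value of the instance is the largest fraction of edges satisfied by one labeling.

\begin{theorem}[{\cite[Theorem 1.2]{BMVY25}}]\label{thm:pcp}
For every $\delta>0$ there is a polynomial-time map from 3CNFs of size $m$ to label cover instances of size $m(\log m)^{O_\delta(1)}$ with alphabets of size $O_\delta(1)$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.
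\end{theorem}

The next lemma combines standard steps, among them regularization by expanders (compare \cite{DH13}) and the partition gadget of Lund and Yannakakis \cite{LY94}.

\begin{lemma}[Hard instances]\label{lem:vc}
There are polynomial-time maps from $m$-clause 3CNFs $\varphi$ to pairs $(H,k)$, where $H$ is $O(1)$-local and $k\le N$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $N=O(m)$, and $\varphi$ is satisfiable if and only if $\tau\le k$.
\item For any constant $C\ge1$: $N=O(k)\le m\polylog m$, and for some constant $d$ we have $M=dk$ and every vertex lies in at most $d$ edges. If $\varphi$ is satisfiable then $\tau\le k$, and otherwise $\tau>Ck$. All constants may depend on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replace the occurrences of each variable by copies linked in a cycle of implications, so that every variable occurs $O(1)$ times. Create a vertex for each occurrence of a literal. Join two occurrences if they share a clause or contradict each other. Let $k$ be $N$ minus the number of clauses. An independent set of size $N-k$ is exactly a consistent choice of one literal per clause.

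(ii) Apply Theorem~\ref{thm:pcp} with $\delta<1/(24C^2)$, and let $q$ bound the alphabet sizes. We first make the instance regular. For each vertex $v$, put a $D$-regular expander $X_v$ on the set of edges at $v$. We allow loops and multiple edges, and choose the constant $D$ so that all nontrivial normalized eigenvalues have absolute value at most $\lambda=\delta/\sqrt q$. The new vertices are the pairs $(v,e)$ with $v\in e$. For each edge $e=(u,v)$, each neighbor $e'$ of $e$ in $X_u$, and each neighbor $e''$ of $e$ in $X_v$, put the constraint $\phi_e$ between $(u,e')$ and $(v,e'')$. The new instance is $D^2$-regular, and value $1$ is preserved.

Given a labeling of the new instance, let $P_v$ be the distribution of labels on all copies of $v$, and let $P_{v,e}$ be the distribution on the neighbors of $e$ in $X_v$. Expansion gives $\mathbb E_e(P_{v,e}(a)-P_v(a))^2\le\lambda^2P_v(a)$ for each label $a$. Hence $\mathbb E_e\|P_{v,e}-P_v\|_1\le\lambda\sqrt q=\delta$. Labeling each original vertex $v$ independently from $P_v$ shows that the value has increased by at most $2\delta$. In the unsatisfiable case it is at most $3\delta$.

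Let $k$ be the number of vertices of the regular instance. The hypergraph has a vertex $(z,a)$ for each such vertex $z$ and each label $a$. For each constraint $\phi$ between $z$ and $z'$ and each $B\subseteq\Sigma_R$, form the nonempty set
\[
\{(z,a):\phi(a)\in B\}\cup\{(z',b):b\notin B\},
\]
and add a new private vertex to obtain an edge. Then $H$ is $O(1)$-local and $N=O(k)$. Every non-private vertex lies in $d=D^22^{|\Sigma_R|-1}$ edges, and $M=dk$. A satisfying labeling gives a cover of size $k$.

Conversely, take a cover of size at most $Ck$, which we may assume has no private vertices. It gives each $z$ a list of labels. Taking $B$ to be the list of $z'$ shows that each constraint is satisfied by some pair from its two lists. By regularity, for at least half of the constraints the two lists have total size at most $4C$. Choosing random labels from the lists therefore gives value at least $1/(8C^2)>3\delta$, so $\varphi$ is satisfiable.
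\end{proof}

\subsection{Multiplicity automata}

A multiplicity automaton over $\mathbb F_2$ with $q$ states computes $z\mapsto u^{\top}A_{z_1}\cdots A_{z_{|z|}}v$ on $\zo^*$, where $A_0,A_1$ are $q\times q$ matrices.

\begin{theorem}[\cite{BV96,BBBKV00}]\label{thm:aut}
Functions computed by $q$-state multiplicity automata over $\mathbb F_2$ can be learned exactly from membership and equivalence queries. The hypotheses are multiplicity automata, and the running time is polynomial in $q$ and the length of the longest counterexample.
\end{theorem}

A size-$s$ tree on $n$ variables, extended by zero to other input lengths, is the sum of the indicators of its $1$-leaves. It therefore has an automaton with $(s+1)(n+1)$ states. We view each hypothesis $h$ as a function on $\zo^n$.

\begin{fact}\label{fact:test}
Given an automaton $h$ and restrictions $\rho,\rho'$, one can in polynomial time find a point where $h_\rho$ and $h_{\rho'}$ differ, or report that there is none.
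\end{fact}

\begin{proof}
Using block-diagonal matrices, write $h_\rho+h_{\rho'}$ as $u^\top A^{(1)}_{z_1}\cdots A^{(n)}_{z_n}v$. For $i=0,\dots,n$, maintain prefixes of length $i$ whose row vectors form a basis for the span of the row vectors of all such prefixes. The next basis is found among their one-bit extensions. Test the last basis against $v$.
\end{proof}

In particular, we can compute $\Rel(h_\rho)$. For each $x\in\Rel(h_\rho)$ we can also find a point $z$ consistent with $\rho$ such that $h(z)\ne h(z^{\oplus x})$.

\section{A linear reduction from \textsc{VertexCover}}

\subsection{The target and the distribution}

Identify $x\in\zo^N$ with a set of vertices. Call $x$ a \emph{star} if $i\in x\subseteq\Gamma(i)$ for some $i$. Singletons and edges are stars, and the empty set is not.

\begin{definition}[The target]
For $\ell\ge N$, define $f:\zo^N\times\zo^\ell\to\zo$ by
\[
f(x,y)=1\iff x\text{ is a star, and either }x\notin E\text{ or }y\ne1^\ell.
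\]
\end{definition}

Let $y^{(j)}$ be $1^\ell$ with its $j$th bit flipped. Let $\D_1,\dots,\D_5$ be uniform on the following sets of points, and let $\D$ be their average.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l}
 & Points & Value of $f$\\\hline
$\D_1$ & $(e,1^\ell)$ for $e\in E$ & $0$\\
$\D_2$ & $(e,y^{(j)})$ for $e\in E$, $j\in[\ell]$ & $1$\\
$\D_3$ & $(\varnothing,y^{(j)})$ for $j\in[\ell]$ & $0$\\
$\D_4$ & $(\{i\},1^\ell)$ for $i\in[N]$ & $1$\\
$\D_5$ & $(\{i,i'\},1^\ell)$ for $i\ne i'$ & $0$ if $i'\notin\Gamma(i)$
\end{tabular}
\end{center}

\begin{theorem}[Decision tree complexity of $f$]\label{thm:size}
For every $\Delta$ there is an integer $c$ such that the following holds for every $\Delta$-local $H$.
\begin{itemize}
\item[$\circ$] Yes case: If $\tau\le k$, then $f$ has a tree with at most $\binom N2+\ell k+cN$ leaves.
\item[$\circ$] No case: If $\tau\ge k'$, then every tree with error at most $\eps$ under $\D$ has at least $\binom N2+\ell k'-cN-c\eps\ell N$ leaves.
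\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:size}}

\begin{proof}[Proof of the Yes case]
Let $S$ be a cover of size at most $k$. The all-zeros branch queries the vertices of $S$, then the other vertices, and ends in a $0$-leaf. We describe the subtree entered when the $j$th vertex on this branch, say $i$, equals $1$.

Every star containing $i$ lies in $\Gamma^2(i)=\bigcup_{i'\in\Gamma(i)}\Gamma(i')$, a set of size at most $\Delta^2$. The subtree queries the remaining vertices outside $\Gamma(i)$ until it sees a $1$, beginning with those outside $\Gamma^2(i)$. This chain has at most $N-j$ nodes. There are three outcomes.
\begin{enumerate}
\item A vertex outside $\Gamma^2(i)$ equals $1$. Then $x$ is not a star, and the tree outputs $0$.
\item A vertex of $\Gamma^2(i)\setminus\Gamma(i)$ equals $1$. Then $x$ is not an edge, so $y$ is irrelevant. A complete tree on the remaining vertices, of which there are at most $\Delta^2$, computes $f$.
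\item All are $0$, so $x$ is a star. If $i\notin S$, then $x$ misses $S$ and is not an edge, and the tree outputs $1$. If $i\in S$, the tree queries $y_1,\dots,y_\ell$ and outputs $1$ at the first zero. If there is no zero, it finishes with a complete tree on the remaining vertices of $\Gamma(i)$.
\end{enumerate}
The size is at most $N+\binom N2+\ell k+N(\Delta^2+1)2^{\Delta^2}$.
\end{proof}

For the No case we count $1$-leaves and $0$-leaves separately. Fix a tree $T$. A pair $(e,j)$ is \emph{good} if $T$ is correct on $(e,1^\ell)$, $(e,y^{(j)})$, and $(\varnothing,y^{(j)})$. The leaf reached by $(e,y^{(j)})$ is then a \emph{good leaf}. The fraction $\beta$ of pairs that are not good is at most the sum of the errors of $T$ under $\D_1,\D_2,\D_3$.

\begin{lemma}[Good leaves give covers]\label{lem:good}
Every good leaf has label $1$, and its path contains a literal $\bar y_j$ and a positive literal $x_i$. There are at least $\ell(\tau-\beta M)$ good leaves.
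\end{lemma}

\begin{proof}
Let $(e,j)$ be good. The path of $(e,y^{(j)})$ queries $y_j$, since otherwise $(e,1^\ell)$ would follow it. It queries some $x_i$ with $i\in e$, since otherwise $(\varnothing,y^{(j)})$ would follow it. In particular, different values of $j$ give different leaves.

Fix $j$. Choose one positive literal $x_i$ from each good leaf for $j$, and one vertex from each edge $e$ such that $(e,j)$ is not good. These vertices form a cover, so there are at least $\tau$ of them. Sum over $j$.
\end{proof}

\begin{proof}[Proof of the No case]
The error under each of the five distributions is at most $5\eps$. By Lemma~\ref{lem:good}, at least $\ell(k'-15\eps M)$ leaves have label $1$.

Now consider the pairs $\{i,i'\}$ with $i'\notin\Gamma(i)$ such that $T$ is correct on $(\{i,i'\},1^\ell)$, $(\{i\},1^\ell)$, and $(\{i'\},1^\ell)$. There are at least $(1-15\eps)\binom N2-\Delta N$ of them. The path of $(\{i,i'\},1^\ell)$ queries both $x_i$ and $x_{i'}$, since otherwise a singleton would follow it. The path therefore determines the pair, and these pairs reach distinct $0$-leaves. Add the two counts and use $\binom N2+\ell M\le(1+2^\Delta)\ell N$.
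\end{proof}

\subsection{Learning consequence: Proof of Theorem~\ref{thm:hard}(a) and (b)}\label{sec:conseq}

Given $(H,k)$, set $n=N+\ell$ and $s+1=\binom N2+\ell k+cN$. We always take $\ell\ge c$, so $s\le n^2$. We can evaluate $f$ and sample $\D$ in polynomial time from $H$ alone. Run the learner for $t$ steps, and accept if it returns a tree of size at most $s'$ and error at most $\eps$. The error can be computed exactly.

If $\tau\le k$, then $\DT(f)\le s$ and we accept with constant probability. It remains to choose parameters for which unsatisfiable formulas admit no acceptable tree.

\paragraph{Part (a).} Use Lemma~\ref{lem:vc}(i) and $\ell=4cN$. Then $n=O(m)$ and $\eps=1/n\le1/\ell$. If $\tau\ge k+1$, every tree of error at most $\eps$ has at least $(s+1)+\ell-3cN>s+1$ leaves.

\paragraph{Part (b).} Use Lemma~\ref{lem:vc}(ii) with gap $5C$. Since $N=O(k)$, we can choose $\ell=O(N)$ with $\binom N2+cN\le\ell k$, and a constant $\eps>0$ with $c\eps N\le k$. Then $s+1\le2\ell k$. If $\tau>5Ck$, every tree of error at most $\eps$ has at least $(5C-2)\ell k>C(s+1)$ leaves, and hence size greater than $Cs$. \qed

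\section{Hardness for error close to one half}

\subsection{A moment bound for one copy}

In this subsection and the next, $(H,k)$ is an instance from Lemma~\ref{lem:vc}(ii) with $\tau>5k$. Set
\[
U=\lceil\ln(k\ell)\rceil,\qquad\eta=\frac1{24dU},\qquad p=\frac{\eta^2}U,\qquad\mu=\eta\D_1+(1-2\eta)\D_2+\eta\D_3.
\]
For a subcube $Q$, let $\alpha(Q)=|\mathbb E_\mu[(-1)^f\mathbf 1_Q]|\le\mu(Q)$. We identify the nodes of a tree with their subcubes.

\begin{lemma}\label{lem:moment}
The leaves $Q$ of any tree satisfy $\sum_Q\alpha(Q)^{1+p}\le\big(k\ell\, e^{1/(4d)}\big)^{-p}$.
\end{lemma}

\begin{proof}
We show that $\Phi=\sum_Q\alpha(Q)(k\ell\,\alpha(Q))^p$ is at most $e^{-p/(4d)}$. Label each leaf by its majority value under $\mu$, and let $\err$ be the resulting error. Then $\sum_Q\alpha(Q)=1-2\,\err$. If $\err\ge pU$, then $\Phi\le e^{-2pU}(k\ell)^p\le e^{-pU}$, which suffices.

Otherwise $\beta\le\err/\eta<\eta$. By Lemma~\ref{lem:good}, there are at least $\ell(5k-\eta dk)\ge4k\ell$ good leaves. The other leaves have total mass at most $3\eta$.

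A good leaf contains no point of $\D_1$ or $\D_3$. It contains between $1$ and $d$ of the $dk\ell$ points of $\D_2$, so $k\ell\,\mu(Q)\le1$. At most $2k\ell$ leaves contain more than $d/2$ of these points. Hence at least $2k\ell$ good leaves have $k\ell\,\mu(Q)\le\frac12$, and their total mass is at least $2(1-2\eta)/d\ge1/d$. Therefore
\[
\Phi\le\sum_Q\mu(Q)(k\ell\,\mu(Q))^p\le1-\frac{1-2^{-p}}d+3\eta(e^{pU}-1)\le1-\frac p{2d}+6\eta pU=1-\frac p{4d}.\qedhere
\]
\end{proof}

\subsection{Many copies}

Let $f^{\oplus R}$ be the XOR of $R$ copies of $f$ on disjoint variables. The following argument uses a product potential, in the style of direct product theorems for decision trees \cite{NRS94,Dru12}.

\begin{lemma}\label{lem:xor}
If a tree with $S$ leaves has error $\err$ for $f^{\oplus R}$ under $\mu^R$, then
\[
1-2\,\err\le\left(\frac S{(k\ell\, e^{1/(4d)})^R}\right)^{p/(1+p)}.
\]
\end{lemma}

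\begin{proof}
Let $\Psi(Q)$ be the maximum of $\sum_{Q'}\alpha(Q')^{1+p}$ over all partitions of $Q$ by a decision tree. Then $\Psi(Q)\ge\alpha(Q)^{1+p}$. Also $\Psi(Q)\ge\Psi(Q')+\Psi(Q'')$ whenever one query splits $Q$ into $Q'$ and $Q''$.

Give a node $Q_1\times\dots\times Q_R$ of the tree the potential $\prod_i\Psi(Q_i)$. A query splits just one factor, so the potential of a node is at least the sum of its children's potentials. Applying Lemma~\ref{lem:moment} at the root gives
\[
\sum_{\text{leaves}}\ \prod_i\alpha(Q_i)^{1+p}\le(k\ell\, e^{1/(4d)})^{-pR}.
\]
By independence, $1-2\,\err\le\sum_{\text{leaves}}\prod_i\alpha(Q_i)$. H\"older's inequality finishes the proof.
\end{proof}

\subsection{Learning consequence: Proof of Theorem~\ref{thm:hard}(c)}

Use Lemma~\ref{lem:vc}(ii) with gap $5$. Choose $\ell=O(N)$ so large that
\[
s_0:=\binom N2+\ell k+cN\le k\ell\,e^{1/(12d)}.
\]
Fix a constant $\kappa$ with $\kappa-3>\gamma(\kappa+1)$, and let $R=\lceil\log^\kappa m\rceil$ and $s=s_0^R$. The target $f^{\oplus R}$ has $R(N+\ell)\le m\polylog m$ variables. Run the procedure of Section~\ref{sec:conseq} with the distribution $\mu^R$. The error of the output can again be computed exactly, because the correlation of each leaf with the target is a product over the copies.

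\paragraph{Yes case.} Stacking $R$ copies of the tree from Theorem~\ref{thm:size} gives a tree with at most $s$ leaves.

\paragraph{No case.} We have $p=\Omega(\log^{-3}m)$ and $\log s=O(\log^{\kappa+1}m)$, so $\log A=o(pR)$. For large $m$, a tree of size at most $As$ thus has at most $e^{R/(12d)}s$ leaves. By Lemma~\ref{lem:xor} it satisfies $1-2\,\err\le e^{-pR/(24d)}<2/A$. Its error exceeds $\frac12-\frac1A$, so we reject. \qed

\section{A matching algorithm}

Let $r$ be the power of two with $\sqrt s<r\le2\sqrt s$, and let $L=1+\lfloor\log s\rfloor$. Note that $s^{O(L)}=2^{O(r)}$. Until Section~\ref{sec:learner}, $h$ is a function given by an automaton of size $\poly(n,s)$, and all functions have at most $s$ relevant variables. A function is \emph{wide} if it has at least $r$ relevant variables, and \emph{narrow} otherwise. To \emph{guess} is to choose uniformly among the stated options.

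\subsection{Twin literals}

A literal $b$ is \emph{live} for $g$ if $\var(b)\in\Rel(g)$. Its \emph{price} is $\price_g(b)=1+|\Rel(g_b)|\in[1,s]$. Two live literals $a,b$ are \emph{twins} if $g_a=g_b$. This is an equivalence relation, and the members of a class have the same price. A class is \emph{large} if its size exceeds eight times that price.

\begin{fact}\label{fact:twins}
The members of a class $K$ lie on distinct variables, and $g$ depends on those variables only through $\bigvee K$. Two distinct classes, each of size at least two, share no variable.
\end{fact}

\begin{proof}
A live literal is not a twin of its negation. The common function $g_a$, for $a\in K$, depends on no variable of $K$, and it agrees with $g$ wherever $\bigvee K$ holds. This proves the first statement.

Suppose $a$ has a twin $b\neq a$, and $\bar a$ has a twin $b'\ne\bar a$. Then $(g_a)_{b'}=(g_{b'})_a=g_{\bar a}$, and symmetrically $(g_{\bar a})_b=g_a$. A restriction that changes a function removes a relevant variable. So $g_a=g_{\bar a}$, a contradiction.
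\end{proof}

Consequently, if $K_1,\dots,K_q$ are the large classes and $x'$ denotes the remaining variables, then
\begin{equation}\label{eq:outer}
g=G\Big(\bigvee K_1,\dots,\bigvee K_q,\ x'\Big)
\end{equation}
for some function $G$.

\begin{lemma}[Few literals have low price]\label{lem:few}
A function has at most $L$ large classes. For each $u\ge1$, at most $12u$ live literals outside the large classes have price at most $u$.
\end{lemma}

\begin{proof}
Let $S_u$ be the set of live literals of price at most $u$. We claim that all but at most $4u$ of them lie in one class. Within $S_u$, draw an arc $a\to b$ if $\var(b)\in\Rel(g_a)\cup\{\var(a)\}$. Out-degrees are at most $2u$, so some $a$ has in-degree at most $2u$ and hence at most $4u$ neighbors. Every non-neighbor $b$ satisfies $g_a=g_{\{a,b\}}=g_b$. This proves the claim.

If the exceptional class is not large, it has at most $8u$ members. This gives the bound $12u$. Next let $K,K'$ be distinct large classes with prices $u\le u'$. Then $K'$ must be the exceptional class of $S_{u'}$, so $8u<|K|\le4u'$. Prices of successive large classes thus more than double, and there are at most $L$ such classes.
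\end{proof}

\subsection{Sampling the end of a cheap path}

A \emph{path} for $h$ is a sequence $\pi=(\pi_1,\pi_2,\dots)$ of literals in which each $\pi_i$ is live for $h_{\pi_{<i}}$. Its cost is
\[
\cost(\pi)=\sum_i\big(1+|\Rel(h_{\pi_{<i}\cup\{\bar\pi_i\}})|\big).
\]
We call $\pi$ \emph{cheap} if $\cost(\pi)\le s$, and \emph{wide} if $h_\pi$ is wide.

\begin{definition}
Let $g=h_\pi$. A restriction $\rho$ \emph{captures} $\pi$ if:
\begin{itemize}
\item[$\circ$] $\rho$ contains $\pi$ and sets every variable outside $\Rel(g)$;
\item[$\circ$] each literal of $\rho$ on a variable of $\Rel(g)$ negates a member of a large class of $g$;
\item[$\circ$] each large class of $g$ has a member that $\rho$ leaves unset.
\end{itemize}
\end{definition}

\begin{lemma}[Sampling lemma]\label{lem:sample}
There is a randomized polynomial-time algorithm that, given $h$ and $s$, outputs a restriction which captures any fixed wide cheap path with probability at least $2^{-O(r)}$.
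\end{lemma}

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\textsc{Sample}$(h,s)$:
\begin{enumerate}[leftmargin=*]
\item Guess a set $X\subseteq\Rel(h)$ of at most $L$ variables, and a weight in $[s]$ for each. All other variables have weight $1$. Write $W(g')$ for the total weight of $\Rel(g')$.
\item For each literal $b$ live for $h$, independently draw an integer $\theta(b)\ge0$ with $\Pr[\theta(b)\ge u]=(1-1/r)^u$.
\item Start with $\rho=\varnothing$. For $B=2r^2,r^2,r^2/2,\dots,2r$, run the following phase.
\begin{enumerate}
\item Guess a set of at most $4r^2/B$ literals live for $h_\rho$ and add it to $\rho$. Abort if it is inconsistent.
\item While some literal $b$ is live for $h_\rho$, has $\var(b)\notin X$, and satisfies
\[1+W(h_{\rho\cup\{b\}})\le\min\{\theta(b),B/2\},\]
take the first such $b$ and add $\bar b$ to $\rho$.
\item Guess either ``stop'' or one of the steps just made in (b). On ``stop'', go to Step 4. Otherwise undo that step and all later ones, and add its literal $b$ in place of $\bar b$.
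\end{enumerate}
\item Give each unset variable outside $\Rel(h_\rho)$ a uniformly random value. Output $\rho$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}
The running time follows from Fact~\ref{fact:test}. Fix a wide cheap path $\pi$, let $g=h_\pi$, and let $K_1,\dots,K_q$ be the large classes of $g$. We describe a successful run and bound its probability.

\emph{The weights.} From each $K_j$ choose a member $a_j$ whose variable lies in the fewest of the sets $\Rel(h_{\pi_{<i}\cup\{\bar\pi_i\}})$. With probability $2^{-O(r)}$, Step 1 picks $X=\{\var(a_j)\}_j$ and gives $\var(a_j)$ weight $|K_j|$. Assume that it does. Then $W(h)\le2s$. Put
\[
c_i=1+W(h_{\pi_{<i}\cup\{\bar\pi_i\}}).
\]
By the choice of $a_j$, the weighted contribution of $\var(a_j)$ to $\sum_ic_i$ is at most the contribution of all variables of $K_j$ to $\cost(\pi)$. The classes share no variable, so $\sum_ic_i\le2s$.

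Let $Z=\{\bar b:b\in K_j\setminus\{a_j\}\text{ for some }j\}$. Call $\rho$ \emph{safe} if it is consistent with $\pi$ and all its literals on $\Rel(g)$ belong to $Z$. For safe $\rho$, the function $g_Z=h_{\rho\cup\pi\cup Z}$ is a restriction of $h_\rho$. By \eqref{eq:outer},
\begin{equation}\label{eq:wide}
W(h_\rho)\ge W(g_Z)=|\Rel(g)|\ge r.
\end{equation}
Suppose also that $b$ is live for $g$, lies in no large class, and has its variable outside $X\cup\var(\rho)$. Then
\begin{equation}\label{eq:price}
1+W(h_{\rho\cup\{b\}})\ge1+W(g_{Z\cup\{b\}})\ge\price_g(b).
\end{equation}
To see the last inequality, note that if $\var(b)$ occurs in no large class, then \eqref{eq:outer} gives $W(g_{Z\cup\{b\}})=|\Rel(g_b)|$. Otherwise $b\in Z$, and $W(g_{Z\cup\{b\}})=|\Rel(g)|$.

\emph{The thresholds.} Consider the following two events.
\begin{enumerate}[label=(T\arabic*)]
\item $\theta(\bar\pi_i)\ge c_i$ for every $i$.
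\item $\theta(b)<\price_g(b)$ for every live literal $b$ of $g$ outside the large classes.
\end{enumerate}
They concern disjoint sets of literals, so they are independent. The first has probability at least $(1-1/r)^{2s}\ge2^{-4r}$. By Lemma~\ref{lem:few}, the $j$th smallest price in (T2) is at least $j/12$. So (T2) has probability at least
\[
\prod_{j\ge1}\big(1-e^{-j/(12r)}\big)=\exp\Big(-\sum_{u\ge1}\frac1{u(e^{u/(12r)}-1)}\Big)\ge\exp\Big(-12r\sum_{u\ge1}\frac1{u^2}\Big)\ge e^{-24r}.
\]
Fix thresholds that satisfy both events.

\emph{The phases.} We maintain that phase $B$ starts with a safe $\rho$ such that $W(h_\rho)\le B$. This holds initially.

In (a), the right guess is the set of currently live $\pi_i$ with $c_i>B/2$. It has at most $4s/B\le4r^2/B$ members, and adding it preserves safety.

In (b), a step with $b\notin\pi$ preserves safety. Indeed, if $b$ is live for $g$, then \eqref{eq:price} and (T2) force $b$ to lie in a large class, so $\bar b\in Z$.

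In (c), the right guess is the first step with $b\in\pi$, or ``stop'' if there is none. Reversing that step leaves a safe $\rho$ with $W(h_\rho)<B/2$. By \eqref{eq:wide} this cannot happen when $B=2r$. So the run ends with ``stop''.

In phase $B=2^jr$ there are at most $2B$ live literals. The number of sets of at most $4r/2^j$ of them is at most $(e\,4^j/2)^{4r/2^j}$. The product of these bounds over $j\ge1$ is at most $2^{20r}$. Each of the $O(L)$ guesses in (c) has at most $s+1$ options. All guesses are therefore right with probability $2^{-O(r)}$.

\emph{The final restriction.} Let $\rho$ be the restriction at ``stop'', reached in phase $B$. We show by induction on $i$ that either $\pi_i\in\rho$, or else $\var(\pi_i)\notin\Rel(h_\rho)$ and $c_i>r$.

Suppose $\pi_i\notin\rho$. By safety its variable is unset. The induction hypothesis gives $h_\rho=h_{\rho\cup\pi_{<i}}$, and hence
\[
1+W(h_{\rho\cup\{\bar\pi_i\}})\le c_i\le\theta(\bar\pi_i).
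\]
If $\pi_i$ were live for $h_\rho$, it would have been live at the start of the phase. Since (a) did not add it, we would have $c_i\le B/2$. Also $\var(\pi_i)\notin X$, because $X\subseteq\Rel(g)$. Loop (b) could then have continued with $b=\bar\pi_i$, a contradiction. So $\pi_i$ is not live, and the last display together with \eqref{eq:wide} gives $c_i\ge1+W(h_\rho)>r$. This completes the induction.

It follows that at most $2s/r\le2r$ literals of $\pi$ are missing from $\rho$, and that $h_\rho=h_{\rho\cup\pi}=g_{\rho\cap Z}$. By \eqref{eq:outer}, $\Rel(h_\rho)=\Rel(g)\setminus\var(\rho)$. Step 4 thus sets exactly the unset variables outside $\Rel(g)$. With probability at least $2^{-2r}$ it supplies all the missing literals, and then the output captures $\pi$.
\end{proof}

\subsection{Finding a small tree when there is one}

A \emph{renaming} from $g$ to $g'$ substitutes literals on distinct variables for the variables of $\Rel(g)$, and turns $g$ into $g'$. It preserves decision tree complexity, prices, and twin classes. Call $g$ and $g'$ \emph{similar} if some renaming from $g$ to $g'$ fixes every relevant variable outside the large classes of $g$. This is an equivalence relation.

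Similarity of two restrictions of $h$ can be tested, and a renaming found, in time $2^{O(r)}\poly(n)$. Permuting the members of a class does not change the function, so it suffices to try the at most $L!$ size-preserving matchings between the large classes. For each matching, compare the two outer functions in \eqref{eq:outer}. This takes one use of Fact~\ref{fact:test} for each of the at most $2^L$ values of the disjunctions.

\begin{lemma}[Few subfunctions]\label{lem:count}
A family of wide cheap paths whose subfunctions are pairwise dissimilar has at most $2^{O(r)}$ members.
\end{lemma}

\begin{proof}
Suppose $\rho$ captures $\pi$. From each large class $K_j$ of $h_\pi$ choose an unset member $a_j$, and let $m_j$ be the number of members that $\rho$ sets. By \eqref{eq:outer}, $h_\pi$ arises from $h_\rho$ by replacing each $a_j$ with the disjunction of $a_j$ and $m_j$ literals on new variables. Thus $\rho$ and the pairs $(a_j,m_j)$ determine $h_\pi$ up to similarity. So one restriction captures at most $(2s^2+1)^L$ members of the family. By Lemma~\ref{lem:sample}, the expected number captured by \textsc{Sample} is at least $2^{-O(r)}$ times the size of the family.
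\end{proof}

\begin{lemma}\label{lem:build}
In time $2^{O(r)}\poly(n)$ one can find a tree of size at most $s$ for $h$, or determine that $\DT(h)>s$.
\end{lemma}

\begin{proof}
For a narrow function, dynamic programming over the at most $3^r$ restrictions of its relevant variables finds an optimal tree. So assume that $h$ is wide.

Maintain a queue of paths, initially holding the empty path. Repeatedly remove a path $\pi$ of least cost. If $h_\pi$ is similar to the subfunction of a stored path, link $\pi$ to that path. Otherwise store $\pi$, link it to itself, and enqueue its wide cheap extensions by one literal. Paths leave the queue in order of cost, so each is linked to a path of no greater cost. By Lemma~\ref{lem:count}, at most $2^{O(r)}$ paths are stored.

Process the stored paths in increasing order of $|\Rel(h_\pi)|$. For each one, try every relevant variable as the root. For a narrow child, compute an optimal tree directly. For a wide child, rename the tree of the path to which it is linked, if such a tree is available. Keep the smallest resulting tree, provided its size is at most $s$. Every tree produced computes its subfunction.

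We claim that a stored path $\pi$ with $\cost(\pi)+\DT(h_\pi)\le s$ receives an optimal tree. Let $g=h_\pi$, and let $b$ be either literal on the root variable of an optimal tree for $g$. Then $b$ is live, and
\[
\cost(\pi,b)+\DT(g_b)=\cost(\pi)+1+|\Rel(g_{\bar b})|+\DT(g_b)\le\cost(\pi)+\DT(g)\le s.
\]
If $g_b$ is wide, then $(\pi,b)$ was enqueued. The path to which it is linked satisfies the hypothesis of the claim and has fewer relevant variables than $g$. By induction, optimal trees are available for both children. This proves the claim. Apply it to the empty path.
\end{proof}

\subsection{Finding a counterexample when there is no small tree}

\begin{lemma}\label{lem:refute}
Suppose $\DT(f)\le s<\DT(h)$ and $\Rel(h)\subseteq\Rel(f)$. With membership queries to $f$, one can find a point where $h$ and $f$ differ in expected time $2^{O(r)}\poly(n)$.
\end{lemma}

\begin{proof}
Repeat the following trial. Draw $\rho$ from \textsc{Sample}$(h,s)$. Guess a variable $x\in\Rel(h)$. Guess a restriction $\rho'$ obtained from $\rho$ by setting, changing, or unsetting at most $3L+2$ variables of $\Rel(h)$. Form the following points:
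\begin{enumerate}
\item a uniformly random point (also if the sampler aborts);
\item a uniformly random point consistent with $\rho'$;
\item if $x\in\Rel(h_{\rho'})$, a point $z$ consistent with $\rho'$ such that $h(z)\ne h(z^{\oplus x})$.
\end{enumerate}
For each of these points $z$, compare $h$ with $f$ at $z$ and at $z^{\oplus x}$. We show that a trial succeeds with probability $2^{-O(r)}$.

\emph{A node where the target misses a variable.} Let $T$ be an optimal tree for $f$, and let $P_v$ be the restriction leading to its node $v$. An internal node $v$ is \emph{idle} if its variable is irrelevant to $h_{P_v}$. Define the \emph{kept} nodes from the top down. The root is kept. Both children of a kept non-idle node are kept. At a kept idle node, only the child with fewer leaves below it is kept, with ties broken arbitrarily.

Call $v$ \emph{bad} if $h_{P_v}$ depends on a variable that the subtree at $v$ never queries. The root is not bad, since $\Rel(h)\subseteq\Rel(f)$. Some kept leaf is bad. Otherwise $h$ would be constant at all kept leaves, and bypassing the idle nodes would give a tree of size at most $s$ for $h$.

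Let $u$ be a bad kept node of least depth, and let $x$ be a variable that makes it bad. Write $P=P_u$, and let $\sigma\subseteq P$ be the literals taken at idle nodes. Each of these at least halves the number of leaves, so $|\sigma|\le L$. A \emph{witness} is a point $z$ consistent with $P$ such that $h(z)\ne h(z^{\oplus x})$. Witnesses exist, and each satisfies $f(z)=f(z^{\oplus x})$. It suffices for a trial to guess $x$ and produce a witness.

We will use the following observation, for any node $v'$ on the path to $u$.
\begin{quote}
$(\star)$ If $z$ is consistent with $P_{v'}\cup\sigma$ and agrees with some witness on $\Rel(h_{P_{v'}})$, then $z$ is a witness.
\end{quote}
This holds because $x$ and all variables of $P\setminus(P_{v'}\cup\sigma)$ belong to $\Rel(h_{P_{v'}})$. If $h$ is narrow, then $(\star)$ at the root shows that the first point is a witness with probability at least $2^{-r-L}$. From now on assume that $h$ is wide.

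\emph{A cheap path.} Let $v$ be the deepest proper ancestor of $u$ for which $g=h_{P_v}$ is wide, and let $v'$ be its child in the direction of $u$. The non-idle literals of $P_v$ form a path $\pi$ with $h_\pi=g$. The nodes branching off at these literals are kept and are shallower than $u$, so none is bad. Their subtrees are disjoint, which gives $\cost(\pi)\le\DT(f)\le s$.

By Lemma~\ref{lem:sample}, $\rho$ captures $\pi$ with probability $2^{-O(r)}$. The values of $\rho$ outside $\Rel(h)$ are uniform and independent of this event. At the cost of a further factor $2^{-L}$, we may assume that they agree with $\sigma$.

\emph{A witness close to $\rho$.} Start with any witness. On the variables outside $\Rel(g)\cup\var(P)$, copy the values of $\rho$. In each large class of $g$, consider the true members whose variables lie outside $\var(P)\cup\{x\}$, and falsify all but one of them. By \eqref{eq:outer}, the result $z^*$ is still a witness.

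The non-idle literals of $P$ either belong to $\pi\subseteq\rho$ or lie on $\Rel(g)$. So apart from the variables in $\var(\sigma)\cup\{x\}$, the point $z^*$ can contradict $\rho$ only at true members of large classes. Each class contributes at most two such members. One is the member spared above. The other is a non-idle literal of $P$, and there is at most one of these because making one member true makes the others irrelevant.

Obtain $\rho'$ from $\rho$ as follows. Copy $z^*$ on these at most $2L$ variables, on $\var(\sigma)$, and on the variable queried at $v$. Then unset $x$. At most $3L+2$ variables change, all in $\Rel(h)$, so the trial guesses $\rho'$ and $x$ with probability $2^{-O(r)}$. Moreover $\rho'\supseteq P_{v'}\cup\sigma$, and $z^*$ is consistent with $\rho'$.

If $v'=u$, then $z^*$ shows that the third point exists, and that point is a witness. Otherwise $h_{P_{v'}}$ is narrow. By $(\star)$, the second point is then a witness with probability at least $2^{-r}$.
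\end{proof}

\subsection{Learning consequence: Proof of Theorem~\ref{thm:alg}}\label{sec:learner}

Run the learner of Theorem~\ref{thm:aut} on the target $f$, extended by zero to other input lengths. All our counterexamples will have length $n$, so it asks at most $J=\poly(n,s)$ equivalence queries. Answer an equivalence query $h$ as follows.
\begin{enumerate}
\item For each $x\in\Rel(h)$, find $z$ with $h(z)\ne h(z^{\oplus x})$ and query $f$ at both points. If $f$ and $h$ disagree at one of them, return it as a counterexample. If there is no disagreement, then $\Rel(h)\subseteq\Rel(f)$, and in particular $|\Rel(h)|\le s$.
\item Apply Lemma~\ref{lem:build}. If $\DT(h)>s$, return the counterexample from Lemma~\ref{lem:refute}.
\item Otherwise we have a tree of size at most $s$ for $h$. As in \cite{Ang88}, test it on $\lceil\eps^{-1}\ln(10J)\rceil$ fresh examples. If it errs on one, return that example. If not, output the tree and halt.
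\end{enumerate}
Every returned point is a true counterexample, so the process halts within $J$ rounds. The probability that a tree of error greater than $\eps$ ever passes Step 3 is at most $1/10$. The expected running time is $2^{O(\sqrt s)}\poly(n,1/\eps)$. Stopping at ten times this bound adds at most $1/10$ to the failure probability. \qed

\end{document}
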